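# Efficient Learning of Ill-Conditioned Linear-Quadratic Systems via Relaxed System Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in unknown linear-quadratic systems that may be severely ill-conditioned. Existing guarantees for efficient algorithms scale polynomially with constants such as the norm of the Riccati solution. For a chain of integrators they are exponential in the dimension, even after division by the optimal cost $J_*$. We give a polynomial-time algorithm whose regret, with $n$ states and $d$ inputs, is
$$\widetilde O\big((n+d)\,\sigma_*\sqrt T+(n+d)^2\,\tau J_0\big)$$
for every horizon $T$. Here $2\sigma_*^2$ is the asymptotic variance of the optimal controller's cost, $\tau$ is a mixing time, and $J_0$ is the cost of an initial stabilizing controller. Condition numbers appear only inside logarithms. Consequently, given a stabilizing controller, every regulator can be learned to relative accuracy $\epsilon$ in a number of steps polynomial in the dimensions, $1/\epsilon$, the inverse spectral gap and the *logarithm* of the system norms. We prove that $\sigma_*\sqrt T$ regret is unavoidable with constant probability on every instance. The upper bound extends to partial observations.

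## 1. Introduction

The linear quadratic regulator (LQR) is the reference model for reinforcement learning with continuous states and actions. Its regret is usually summarized as $\sqrt T$ times a polynomial in the dimensions. This omits a polynomial in system constants, such as the norm of the Riccati solution $P_*$ or the transient growth of the closed loop. In underactuated systems these constants can be exponential in the dimension. It has remained unclear whether such systems are slow to learn or only expensive to operate. Can a learner come within a factor $1+\epsilon$ of the optimal cost in polynomially many steps?

**Rate-optimal exploration.** Abbasi-Yadkori & Szepesvári (2011) obtained $\widetilde O(\sqrt T)$ regret by optimism. Cohen et al. (2019), Abeille & Lazaric (2020) and Bartos et al. (2026) gave efficient optimistic methods, which start from an accurate initial estimate. Perturbed certainty equivalence attains the same rate (Mania et al., 2019), with the optimal dependence on the dimensions for well-conditioned systems (Simchowitz & Foster, 2020). These analyses perturb Riccati or Lyapunov equations in a fixed norm. As a result, their bounds on the regret divided by $J_*$, and their burn-in times, retain powers of $\|P_*\|_2$ or of similar constants. Under partial observation (LQG), the rates in $T$ are known, with constants that depend on the system or the family (Lale et al., 2020; Liu, 2026).

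**Exponential lower bounds.** Building on Ziemann & Sandberg (2022), Tsiamis et al. (2022) showed that the regret can be as large as $2^{\Omega(n)}\sqrt T$ near a chain of integrators. Their Problem 2 asks when polynomial regret can be guaranteed. They give a sufficient condition, which requires a small controllability index. Lee et al. (2026) prove instance-specific lower bounds for offline LQG, and note that the online upper bounds lack a tight dependence on the instance.

**Cost-dependent and variance-dependent bounds.** In finite MDPs, variances can replace worst-case constants in the leading term of the regret (Talebi & Maillard, 2018). The closest result for control is due to Kakade et al. (2020, Thm. 3.8), whose leading term is proportional to the optimal cost. It requires episodic resets and an optimistic planning oracle. Its lower-order term involves the largest second moment of the cost over the policy class.

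In this paper, we show that conditioning has only a polylogarithmic effect on the time needed to learn. Our algorithm runs on a single trajectory, and its entire regret bound, burn-in included, is linear in the scale of the costs (Thm. 1). To our knowledge, this is the first guarantee that is polynomial relative to the cost for all systems with an inverse-polynomial spectral gap (Cor. 1). A matching lower bound (Thm. 2) determines the coefficient of $\sqrt T$ on every LQR, up to a factor $n+d$ and logarithms. This answers the question of Tsiamis et al. for high-probability regret, with full-rank noise and a known stabilizing controller.

The algorithm combines three known devices:

- We represent and execute controllers through their closed-loop responses, as in system level synthesis (Anderson et al., 2019; Dean et al., 2018; Ho & Doyle, 2019). Cassel et al. (2022) apply optimism to a related parametrization.
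- We treat the model error as a free variable subject to one averaged quadratic constraint, a relaxation due to Abeille & Lazaric (2020).
- We shrink the optimistic solution toward a safe one, as Hutchinson et al. (2026) do for constrained LQR.

The analysis is new. It measures every error in the geometry of the noise and never perturbs a Riccati equation. It also shows that an optimistic response inherits the cost variance of the optimal one.

## 2. Preliminaries

At each time $t\ge1$ the learner observes $y_t\in\mathbb R^n$ and chooses $u_t\in\mathbb R^d$. It pays $|z_t|_C^2:=z_t^\top Cz_t$, where $z_t=(y_t,u_t)$. We set $z_t=0$ for $t\le0$, and the observations follow
$$y_t=\sum_{j\ge1}\Theta_jz_{t-j}+w_t,\qquad w_t\overset{iid}{\sim}\mathcal N(0,W).\tag{1}$$

In the **LQR**, $y_t$ is the state, $\Theta_1=(A,B)$, and $\Theta_j=0$ for $j>1$. In **LQG**, a latent state of dimension $n_x$ is observed through a matrix $C_y$ and Gaussian noise. With the customary steady-state initialization, the Kalman filter with gain $L_f$ gives (1) with $\Theta_j=C_y(A-L_fC_y)^{j-1}(L_f,B)$, and $w_t$ is the innovation.

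Sequences of matrices vanish at negative indices. We write $*$ for convolution, $F^y$ for the first $n$ rows of $F$, and $\|F\|_{X,Y}^2=\sum_j\mathrm{Tr}(XF_jYF_j^\top)$. For sequences of vectors, $\|v\|_X^2=\sum_t|v_t|_X^2$. The letter $c$ denotes absolute constants that may change from line to line.

A *response* is a square-summable sequence $\Phi_j\in\mathbb R^{(n+d)\times n}$ with $\Phi_0^y=I$ and $\Phi_j^y=\sum_{i\ge1}\Theta_i\Phi_{j-i}$ for $j\ge1$. A stabilizing linear time-invariant policy produces $z=\Phi*w$ for some response $\Phi$. For any summable sequence of this shape, define
$$J(\Phi)=\|\Phi\|_{C,W}^2,\qquad \sigma(\Phi)^2=\sum_{j\in\mathbb Z}\|\Gamma_j\|_F^2,\qquad \Gamma_j=\sum_iW^{1/2}\Phi_{i+j}^\top C\,\Phi_iW^{1/2}.\tag{2}$$
Over $T$ steps, the cost of such a policy has mean asymptotic to $TJ(\Phi)$ and variance asymptotic to $2T\sigma(\Phi)^2$.

Let $\Phi^*$ minimize $J$ over all responses. In LQR and LQG it is the response of the Riccati controller. Put $J_*=J(\Phi^*)$ and $\sigma_*=\sigma(\Phi^*)$. The learner can run a linear policy $\pi_0$, whose response $\Phi^0$ and cost $J_0$ it does not know.

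**Assumption 1.** *$C$ is known, while $\Theta$ and $W$ are unknown. For a known $\kappa\ge1$, the eigenvalues of $C$ and $W$ lie in $[1/\kappa,\kappa]$.*

**Assumption 2.** *For a known $\tau\ge1$ and all $j$, the operator norms of $\Theta_j$, $\Phi^0_j$ and $\Phi_j^*$ are at most $\kappa e^{-j/\tau}$.*

All the conditioning of the problem is collected in $\kappa$, which will enter only through $\log\kappa$. The next lemma shows that a spectral gap controls $\tau$, $\log\kappa$ and $\sigma_*/J_*$.

**Lemma 1.** *Let $F\in\mathbb R^{N\times N}$ have spectral radius at most $1-\gamma$.*

1. *$\|F^j\|_2\le\big(2(1+\|F\|_2)/\gamma\big)^Ne^{-\gamma j/2}$ for all $j\ge0$.*
2. *If $\Phi_j=XF^{j-1}Y$ for all $j\ge1$, then $\sigma(\Phi)\le J(\Phi)\sqrt{3N/\gamma}$, whatever $\Phi_0$, $X$ and $Y$ are.*

**The learning problem.** The regret is $\mathcal R_T=\sum_{t\le T}(|z_t|_C^2-J_*)$. For $\delta\in(0,1)$, let $U=2\kappa\tau(n+d)T/\delta$ and $\ell=\log U$. For large enough absolute constants $c_1,c_2$, set $H=\lceil c_1\tau\ell\rceil$. Take $m=1$ in the LQR and $m=H$ otherwise, and let
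$$p=m(n+d),\quad L=H+m,\quad \beta^2=\lceil c_2p\ell\rceil,\quad M=2^{14}\beta^2L,\quad t_1=2^{13}pM,\quad\lambda=U^{-3}.\tag{3}$$

For a sequence $F$, let $[F]_j$ be the vertical stack of $F_{j-1},\dots,F_{j-m}$. With $\phi_t=[z]_t\in\mathbb R^p$ and $\theta_*=(\Theta_1,\dots,\Theta_m)$, equation (1) reads
$$y_t=\theta_*\phi_t+b_t+w_t,\qquad b_t=\sum_{j>m}\Theta_jz_{t-j}.$$
In the LQR, $b_t=0$. At an update time $t_k$ we compute the following estimates, with sums over $t\le t_k$:
$$\begin{gathered}V_k=\lambda I+\sum\phi_t\phi_t^\top,\qquad \widehat\theta_k=\Big(\sum y_t\phi_t^\top\Big)V_k^{-1},\\ \widehat W_k=\frac1{t_k}\Big(\sum(y_t-\widehat\theta_k\phi_t)(y_t-\widehat\theta_k\phi_t)^\top+\lambda\widehat\theta_k\widehat\theta_k^\top\Big).\end{gathered}\tag{4}$$

## 3. A Relaxed Formulation over System Responses

### 3.1 Plans and Their Execution

A *plan* is any sequence $\Phi$ supported on $\{0,\dots,H-1\}$ with $\Phi_0^y=I$. It need not obey any dynamics. Its *residual* under a parameter $\theta$ is
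$$E_\theta(\Phi)_j=\theta[\Phi]_j-\Phi_j^y\quad(j\ge1),\qquad E_\theta(\Phi)_0=0.\tag{5}$$
The sequences $\Phi$, $[\Phi]$ and $E_\theta(\Phi)$ all vanish for $j\ge L$.

The learner runs $\pi_0$ up to time $t_1$. It then fixes a *handover* $\zeta$, which is a sequence with $\zeta_t=z_t$ for $t\le t_1$ and $\zeta_t=0$ for $t>t_1+H$. Each later time $s$ is assigned a plan $\Phi^{(s)}$, and the learner enforces
$$z_t=\zeta_t+\sum_{t_1<s\le t}\Phi^{(s)}_{t-s}\widehat w_s.\tag{6}$$
Since $\Phi_0^y=I$, the first $n$ rows of (6) define $\widehat w_t$ from the observed $y_t$. The remaining rows then give $u_t$. A change of plan affects only new disturbances, and older ones are steered by the plan under which they arrived.

Substituting (6) into the dynamics gives, for $t>t_1$,
$$e_t:=\widehat w_t-w_t=b_t+h_t+\sum_{t_1<s<t}E_{\theta_*}(\Phi^{(s)})_{t-s}\,\widehat w_s,\qquad h_t:=\theta_*[\zeta]_t-\zeta_t^y.\tag{7}$$

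### 3.2 The Optimistic Problem and the Algorithm

We measure the true residual and the uncertainty of a plan by
$$r(\Phi)=\|E_{\theta_*}(\Phi)\|_{W^{-1},W},\qquad q_k(\Phi)=\|[\Phi]\|_{V_k^{-1},W}.$$
Replacing $(\theta_*,W)$ by $(\widehat\theta_k,\widehat W_k)$ in $J$, $r$ and $q_k$ gives computable versions $\widehat J_k$, $\widehat r_k$ and $\widehat q_k$.

The *optimistic plan* $\Phi^{o,k}$ may violate the estimated dynamics by an amount proportional to its own uncertainty:
$$\min_\Phi\ \widehat J_k(\Phi)\quad\text{s.t.}\quad\widehat r_k(\Phi)^2\le2\beta^2\,\widehat q_k(\Phi)^2+1/T.\tag{8}$$
The *safe plan* $\Phi^s$ and the handover are computed once, at time $t_1$:
$$\min_\Phi\ \widehat J_1(\Phi)\quad\text{s.t.}\quad\widehat r_1(\Phi)^2+\beta^2\,\widehat q_1(\Phi)^2\le\beta^2/(64M),\tag{9}$$
$$\min_\zeta\ \sum_{t>t_1}|\zeta_t|_C^2\quad\text{s.t.}\quad\sum_{t>t_1}\Big(\big|\widehat\theta_1[\zeta]_t-\zeta_t^y\big|^2_{\widehat W_1^{-1}}+\beta^2\big|[\zeta]_t\big|^2_{V_1^{-1}}\Big)\le\beta^2/4.\tag{10}$$
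In all three problems, a feasible point within $U^{-4}$ of the optimal value suffices.

> **Algorithm RelaxLQ.** Run $\pi_0$ for $t_1$ steps, then solve (9) and (10). For episodes $k=1,2,\dots$, until time $T$:
>
> 1. Compute (4) and solve (8).
> 2. With $g_k=\widehat q_k(\Phi^{o,k})$, set
> $$\alpha_k=\min\Big\{1,\frac1{g_k\sqrt M}\Big\},\quad\Phi^k=\alpha_k\Phi^{o,k}+(1-\alpha_k)\Phi^s,\quad N_k=\min\big\{t_k,\lfloor(\alpha_kg_k)^{-2}\rfloor\big\}.\tag{11}$$
> 3. Set $t_{k+1}=t_k+N_k$. Execute (6) with $\Phi^{(s)}=\Phi^k$ for $s\in I_k:=(t_k,\min\{t_{k+1},T\}]$.

If a step is undefined, the algorithm plays zero from then on. This does not happen on the event considered below.

Problem (8) is non-convex, but it has a single constraint, and this makes it tractable.

**Proposition 1.** *Each of (8)–(10) reduces, by one simultaneous diagonalization, to a separable convex program with one coupling constraint and at most $Hn(n+d)$ variables. On the event $\mathcal E$ of App. A.2, it is solved to the required accuracy in $\mathrm{poly}(n,d,\tau,\ell)$ arithmetic operations.*

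## 4. Optimism, Stability and Regret

Lemmas 2–5 concern the case $t_1<T$. The event $\mathcal E$ has probability at least $1-\delta$. We say that the trajectory is *bounded up to $t$* if $|z_s|\le U^3$ for all $s\le t$. This crude bound is needed only inside logarithms and to discard exponentially small tails.

**Lemma 2.** *On $\mathcal E$, suppose the trajectory is bounded up to $t_k$. Then, with $\eta_k=\beta/\sqrt{t_k}\le1/4$,*
$$\|W^{-1/2}(\theta_*-\widehat\theta_k)V_k^{1/2}\|_2\le\beta/2,\qquad(1-\eta_k)W\preceq\widehat W_k\preceq(1+\eta_k)W.$$

**Lemma 3.** *Under the same conditions, (8)–(10) are feasible, and:*

1. *$J(\Phi^k)\le2J_0$. If $\alpha_k=1$, then $J(\Phi^k)\le(1+4\eta_k)J_*$.*
2. *$N_k\ge M$, with equality if $\alpha_k<1$. Moreover $r(\Phi^k)\le8\beta/\sqrt{N_k}\le1/(16\sqrt L)$.*
3. *If $N_k<t_k$, then $q_k(\Phi^k)\ge1/(4\sqrt{N_k})$.*
4. *$\sum_{t>t_1}|h_t|^2_{W^{-1}}\le\beta^2$ and $\sum_{t>t_1}|\zeta_t|_C^2\le5\beta^2LJ_0$.*

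By the second item, the feedback loop (7) has gain at most $1/16$ in the norm of the noise. This holds however large the transients of $z$ are, and it does not require $\widehat\theta_k$ to be accurate in every direction.

**Lemma 4.** *On $\mathcal E$, the trajectory is bounded up to $T$. In every episode, $\sum_{t\in I_k}|e_t|_{W^{-1}}^2\le(24\beta)^2$. The number of episodes is at most $cp\ell$.*

The effect of these errors on the cost is governed by $\sigma(\Phi^k)$, which (8) does not constrain. It is nevertheless controlled by optimism.

**Lemma 5.** *Let $\Phi$ be a plan with $r(\Phi)\le1/(16\sqrt L)$ and $J(\Phi)\le J_*+\epsilon$, where $0\le\epsilon\le J_*$. Then $\sigma(\Phi)\le9\sigma_*+2\sqrt L\,\epsilon$.*

**Theorem 1.** *Under Asm. 1 and 2, fix any $T\ge1$ and let $T_0=p^2\ell^3\tau$. With probability at least $1-\delta$, the run of RelaxLQ contains a set $\mathcal B$ of at most $cT_0$ steps such that*
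$$\sum_{t\in\mathcal B}|z_t|_C^2\le cT_0J_0,\qquad\sum_{t\le T,\ t\notin\mathcal B}\big(|z_t|_C^2-J_*\big)\le c\,p\ell\,\sigma_*\sqrt T+cT_0J_*.$$
*In particular,*
$$\mathcal R_T\le c\,p\ell\,\sigma_*\sqrt T+c\,p^2\ell^3\,\tau J_0.\tag{12}$$

A poor initial controller makes the steps in $\mathcal B$ more expensive, but its cost affects their number only through $\ell$. Combining the theorem with Lem. 1 gives a guarantee in terms of the spectrum.

**Corollary 1.** *Consider an LQR ($n_x=n$) or an LQG system, and let $\pi_0$ have order at most $n_x$. Suppose the closed-loop matrices of $\pi_0$, of the optimal regulator and, in LQG, of the Kalman filter have spectral radius at most $1-\gamma$. Let $S\ge2$ bound the norms of $C^{\pm1}$, $W^{\pm1}$ and all system, controller and filter matrices. Then one may take $\tau=2/\gamma$ and*
$$\ell=O\big(n_x\log(S/\gamma)+\log((n+d)T/\delta)\big).$$
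*With probability at least $1-\delta$,*
$$\begin{aligned}\text{LQR:}\quad&\mathcal R_T\le c(n+d)\,\ell\,J_*\sqrt{nT/\gamma}+c(n+d)^2\ell^3J_0/\gamma,\\ \text{LQG:}\quad&\mathcal R_T\le c(n+d)\,\ell^2J_*\sqrt{n_xT/\gamma^3}+c(n+d)^2\ell^5J_0/\gamma^3.\end{aligned}$$
*Once $T\ge\mathrm{poly}(n_x,n,d,1/\gamma,1/\epsilon,\log S,\log(1/\delta))$, we have $|\mathcal B|\le\epsilon T$, and the average cost outside $\mathcal B$ is at most $(1+\epsilon)J_*$.*

No quantitative controllability, observability or excitation condition is required.

## 5. Lower Bounds

We first show that $\sigma_*$ cannot be replaced by a quantity of smaller order on any instance.

**Theorem 2.** *There is an absolute constant $c_3$ such that the following holds for every LQR satisfying Asm. 1 and 2. For $T\ge(2\kappa\tau n)^{c_3}$, every policy, even one that knows the system, has $\mathbb P(\mathcal R_T\ge\sigma_*\sqrt T)\ge1/10$.*

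Thus the best coefficient of $\sqrt T$ in a high-probability bound lies between $\sigma_*$ and $c(n+d)\ell\sigma_*$. Consider a class of LQRs in which $\log(\kappa\tau)$ is polynomial in the dimensions. On this class, the coefficient can be made polynomial if and only if $\sigma_*$ is polynomial.

Theorem 2 reflects the fluctuations of the cost. The next result concerns the expected regret, and shows that learning itself requires the dependence on $d$ and $\gamma$. The construction uses a weak input of unknown sign, as in Cassel et al. (2020).

**Theorem 3.** *There are absolute constants $c_4,c_5>0$ with the following property. Let $d\ge1$, $\gamma\in(0,1/2]$ and $T\ge c_4d^2/\gamma$. There is a family of LQRs with $n=1$, a common cost matrix, $\pi_0=0$ and $J_0\le2J_*$, satisfying the conditions of Cor. 1 with $S=O(1/\gamma)$. For every algorithm, some member of the family has*
$$\mathbb E\,\mathcal R_T\ge c_5\,d\,J_*\sqrt{T/\gamma}\ge c_5\,d\,\sigma_*\sqrt{T/3}.$$

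## 6. Discussion

**Computational complexity.** RelaxLQ solves $O(p\ell)$ problems of the type in Prop. 1. Between updates, each step requires a convolution of length $H$ and a rank-one update of the sums in (4). The running time is polynomial in $\tau$ and $\log\kappa$.

**Regret.** Take an LQR with $W=I$ and $\lambda_{\min}(C)=1$. Up to logarithms, the leading terms are as follows. The first two are as reported by Abeille & Lazaric (2020), and the third follows from Lem. 1 and App. A.3.

| Algorithm | Leading term |
|---|---|
| Simchowitz & Foster (2020) | $\lVert P_*\rVert_2^{11/2}\,d\sqrt{nT}$ |
| Abeille & Lazaric (2020), efficient version | $J_*^{3/2}\lVert P_*\rVert_2^2\,(n+d)\sqrt{nT}$ |
| RelaxLQ | $\min\{\lVert P_*\rVert_2\sqrt{J_*},\ J_*\sqrt{n/\gamma}\}\,(n+d)\sqrt T$ |

For the chain of integrators behind the lower bound of Tsiamis et al. (2022), $\|P_*\|_2$ is exponential in $n$. The first two bounds therefore exceed $TJ_*$ until $T$ is exponential. The optimal closed loop of the chain has gap $\gamma=\Omega(1/n)$ (App. A.3), so Cor. 1 gives a polynomial learning time. The exponential regret on this system is explained by the size of $J_*$.

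**Limitations.** We assume a stabilizing controller and full-rank Gaussian noise. For well-conditioned systems with $d\ll n$, the factor $n+d$ is worse than the factor $d$ of certainty equivalence. Our instance-wise characterization concerns high-probability regret, and the expected regret of a particular instance may be smaller. In LQG, the regression dimension $p$ contains a factor $\tau\ell$ that we do not claim to be necessary.

---

# Appendix

App. A collects conventions, the high-probability event and the spectral estimates. App. B proves Lem. 2–4 and Prop. 1. App. C proves Lem. 5 and Thm. 1. App. D proves the lower bounds.

## A. Preliminaries

### A.1 Conventions

By Asm. 1 and 2, $n\kappa^{-2}\le J_*\le J_0\le2n\kappa^4\tau$. When $t_1<T$, each of $L,\beta^2,p,M$ is at most $T\le U$, whatever $c_1$ and $c_2$ are.

A quantity is *negligible* if it is at most $U^ce^{-H/\tau}$, with $c$ independent of $c_1,c_2$. Only finitely many kinds of negligible terms occur, and each is compared with a fixed power of $1/U$. We choose $c_1$ large enough for all these comparisons.

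Let $\bar\Phi^0$ and $\bar\Phi^*$ be the truncations of $\Phi^0$ and $\Phi^*$ to $j<H$. They are plans, with costs at most $J_0$ and $J_*$. Every term of their true residuals contains a factor $\Phi_j$ with $j\ge H$ or a factor $\Theta_i$ with $i>m$. Hence $r(\bar\Phi^0)$ and $r(\bar\Phi^*)$ are negligible. So is $b_t$ whenever the trajectory is bounded up to $t-1$.

If $F$ is supported on $\{0,\dots,L-1\}$, the inequalities of Young and Cauchy–Schwarz give
$$\|F*v\|_X\le\sqrt L\,\|F\|_{X,W}\|v\|_{W^{-1}},\qquad|(F*v)_t|_X\le\|F\|_{X,W}\|v\|_{W^{-1}}.\tag{13}$$

Let $\mathsf F(\omega)=\sum_jC^{1/2}\Phi_jW^{1/2}e^{-\mathrm ij\omega}$, and integrate against the uniform probability measure on the circle. By Parseval's identity, $J(\Phi)=\int\|\mathsf F\|_F^2$ and $\sigma(\Phi)^2=\int\|\mathsf F^{\mathsf H}\mathsf F\|_F^2$. Thus $\sqrt{\sigma}$ is the $L^4$ norm of the Schatten 4-norm of $\mathsf F$, and it satisfies the triangle inequality. Since $J(\Phi)=\mathrm{Tr}\,\Gamma_0$, we also have
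$$J(\Phi)/\sqrt n\le\sigma(\Phi)\le\sup_\omega\|\mathsf F(\omega)\|_2\sqrt{J(\Phi)}.\tag{14}$$
In particular $\sigma_*\ge\kappa^{-2}$, and $\sigma(\Phi)\le\sqrt L\,J(\Phi)$ for sequences supported on $\{0,\dots,L-1\}$.

For episode $k\ge1$, write $J_k,\sigma_k,r_k,q_k$ for the values at $\Phi^k$, and let $E^k=E_{\theta_*}(\Phi^k)$. Let $w^k$ and $e^k$ equal $w$ and $e$ on $I_k$ and vanish elsewhere, with $w^0=e^0=0$. Let $I_k'$ be $I_k$ without its first $L$ steps.

### A.2 High-probability events

We use four standard facts about standard Gaussian vectors (Laurent & Massart, 2000, Lem. 1; Vershynin, 2018, Ch. 4–5). For any fixed $a$, each fails with probability at most $U^{-a}$ once $c_2$ is large enough.

- **(G1)** For a fixed matrix $G$, $\big||G\xi|-\|G\|_F\big|\le\beta\|G\|_2$.
- **(G2)** For a fixed $G\succeq0$, $\xi^\top G\xi\le\mathrm{Tr}\,G+\beta\|G\|_F+\beta^2\|G\|_2$.
- **(G3)** In dimension at most $p$, $|\xi|\le\beta$.
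- **(G4)** For $N\ge\beta^2$ independent vectors of dimension at most $p$, $\|\sum_i\xi_i\xi_i^\top-NI\|_2\le\beta\sqrt N/4$.

The event $\mathcal E$ is the intersection of the following three groups of events.

**Regression.** Facts (G3) and (G4) hold for the vectors $W^{-1/2}w_t$ and their initial segments up to time $T$. In addition, for all $k$,
$$\Big\|W^{-1/2}\sum_{t\le t_k}w_t\phi_t^\top V_k^{-1/2}\Big\|_2^2\le8\log\frac{2\cdot5^n\det(V_k/\lambda)^{1/2}}\delta.\tag{15}$$
This is Thm. 1 of Abbasi-Yadkori et al. (2011), applied over a $1/2$-net of the unit sphere of $\mathbb R^n$. It fails with probability at most $\delta/2$.

**Initial phase.** Consider the map from the whitened noise to $(C^{1/2}z_t)_{t\le\min\{t_1,T\}}$. Its Frobenius norm is at most $\sqrt{t_1J_0}$. Its operator norm is at most $\sqrt{HJ_0}+2\kappa^2\tau e^{-H/\tau}\le2\sqrt{LJ_0}$. By (G1),
$$\sum_{t\le\min\{t_1,T\}}|z_t|_C^2\le4t_1J_0.\tag{16}$$
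If $t_1\ge T$, this is the only event we need.

Otherwise, let $\Sigma_0=\sum_j[\bar\Phi^0]_jW[\bar\Phi^0]_j^\top$ and $\bar z_t=\sum_{1\le s\le t_1}\bar\Phi^0_{t-s}w_s$. For $L<t\le t_1$, the vector $[\bar z]_t$ has law $\mathcal N(0,\Sigma_0)$, and these vectors are independent within each residue class modulo $L$. We apply (G4) to each class. For $t_1<t\le t_1+L$, the covariance of $[\bar z]_t$ is at most $\Sigma_0$, and we apply (G3) and (G1). This gives
$$\sum_{t\le t_1}[\bar z]_t[\bar z]_t^\top\succeq\frac{t_1}2\Sigma_0,\qquad\text{and for }t>t_1:\quad[\bar z]_t[\bar z]_t^\top\preceq\beta^2\Sigma_0,\quad|\bar z_t|_C\le2\beta\sqrt{J_0}.\tag{17}$$

**Episodes.** The time $t_k$ is a stopping time, and $\Phi^k,V_k,I_k$ are determined at that time. Conditionally on the past, $\xi^k=(W^{-1/2}w_t)_{t\in I_k}$ is therefore standard Gaussian. Fact (G1), with operator norms bounded by (13), gives
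$$\begin{gathered}\|E^k*w^k\|_{W^{-1}}\le r_k\big(\sqrt{N_k}+\beta\sqrt L\big),\qquad|(\Phi^k*w^k)_t|_C\le2\beta\sqrt{J_k}\quad(t\le T),\\ \big\|([\Phi^k]*w^k)\mathbf 1_{I_k'}\big\|_{V_k^{-1}}\ge q_k\big(\sqrt{|I_k'|}-\beta\sqrt L\big).\end{gathered}\tag{18}$$
Let $G_k$ be the matrix of the quadratic form $\xi^k\mapsto\|\Phi^k*w^k\|_C^2$. We also require (G1) and (G2) for $G_k$.

There are $O(T^2)$ applications of (G1)–(G4). A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

### A.3 Spectral estimates

**Proof of Lemma 1.** For $|s|=1-\gamma/2$,
$$\|(sI-F)^{-1}\|_2\le\frac{\|sI-F\|_2^{N-1}}{|\det(sI-F)|}\le(1+\|F\|_2)^{N-1}(2/\gamma)^N.$$
Cauchy's formula for $F^j$ on this circle proves the first claim.

For the second, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $F$, and put $\lambda_0=0$. Each entry $f$ of $\sum_jC^{1/2}\Phi_jW^{1/2}s^j$ is a polynomial of degree at most $N$ divided by $\prod_i(1-\lambda_is)$. On the unit circle, this space has the orthonormal Takenaka–Malmquist basis (see Ninness & Gustafsson, 1997)
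$$f_i(s)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_is}\prod_{l<i}\frac{s-\bar\lambda_l}{1-\lambda_ls},\qquad i=0,\dots,N.$$
There $|f_0|=1$ and $|f_i|^2\le2/\gamma$. By Cauchy–Schwarz, $|f(s)|^2\le(3N/\gamma)\int|f|^2$. Summing over the entries gives $\|\mathsf F(\omega)\|_F^2\le(3N/\gamma)J(\Phi)$, and (14) concludes. ∎

**Proof of Corollary 1.** For $j\ge1$, each of $\Theta_j,\Phi_j^0,\Phi_j^*$ has the form $XF^{j-1}Y$. The matrices have norm $S^{O(1)}$, and $F$ has order at most $2n_x$ and spectral radius at most $1-\gamma$. Lemma 1 gives Asm. 2 with $\tau=2/\gamma$ and $\log\kappa=O(n_x\log(S/\gamma))$. It also gives $\sigma_*\le cJ_*\sqrt{n_x/\gamma}$. Substitute these in Thm. 1. ∎

**The bound in terms of $P_*$.** Let $W=I$, $C\succeq I$ and $A_c=A+BK_*$, where $K_*$ is the optimal gain. For $x=(I-e^{-\mathrm i\omega}A_c)^{-1}v$, the Lyapunov equation for $P_*$ gives
$$|\mathsf F(\omega)v|^2=|x|_{P_*}^2-|x-v|_{P_*}^2\le2\|P_*\|_2\,|x|\,|v|.$$
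Since $|x|\le|\mathsf F(\omega)v|$, inequality (14) yields $\sigma_*\le2\|P_*\|_2\sqrt{J_*}$.

**The integrator chain.** Let $A$ be the Jordan block of order $n$ with eigenvalue 1, let $B$ be the last basis vector, and let $C=I$. The entries of $(sI-A)^{-1}B$ are $(s-1)^{-i}$ for $i=1,\dots,n$. By the return difference identity, each optimal closed-loop pole $s$ satisfies $\sum_{i=0}^n\varrho^i=0$, where $\varrho=2-s-1/s$.

So $\varrho$ is an $(n+1)$-th root of unity other than 1, and its distance to $[0,4]$ is $\Omega(1/n)$. This distance is also at most $1/|s|-|s|$, whence $1-|s|=\Omega(1/n)$. With, for example, a deadbeat $\pi_0$, $\log S$ is polynomial in $n$.

## B. Optimism and Sequential Stability

### B.1 Estimation (Proof of Lemma 2)

Boundedness gives $\log\det(V_k/\lambda)\le p\log(1+U^{11})\le12p\ell$. Let $\Delta=\theta_*-\widehat\theta_k$, so that
$$\Delta V_k=\lambda\theta_*-\sum_{t\le t_k}(w_t+b_t)\phi_t^\top.$$
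We have $\lambda\theta_*\theta_*^\top\preceq\lambda\kappa^2\tau I\preceq W$, and $b$ is negligible. By (15), $\|W^{-1/2}\Delta V_k^{1/2}\|_2\le2+c\sqrt{p\ell}$. This is at most $\beta/2$ for $c_2$ large.

Completing the square in (4) gives
$$t_k\widehat W_k=\sum_{t\le t_k}(w_t+b_t)(w_t+b_t)^\top+\lambda\theta_*\theta_*^\top-\Delta V_k\Delta^\top.$$
After conjugation by $W^{-1/2}$, the right side differs from $t_kI$ in operator norm by at most $\beta\sqrt{t_k}/4+2+\beta^2/4\le\beta\sqrt{t_k}$. ∎

### B.2 Optimism (Proof of Lemma 3)

We have $E_{\theta_*}(\Phi)-E_{\widehat\theta_k}(\Phi)=\Delta[\Phi]$. Lemma 2 therefore gives, for every plan,
$$r\le2(\widehat r_k+\beta\widehat q_k),\qquad\widehat r_k\le2r+\beta\widehat q_k,\qquad q_k/2\le\widehat q_k\le2q_k,\qquad|\widehat J_k-J|\le\eta_kJ.\tag{19}$$

**Step 1 (optimistic plan).** By (19), $\widehat r_k^2\le2\beta^2\widehat q_k^2+8r^2$. Hence $\bar\Phi^*$ is feasible in (8), with slack at least $1/(2T)$. Since $U^{-4}\le\eta_kJ_*$,
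$$J(\Phi^{o,k})\le\frac{1+2\eta_k}{1-\eta_k}J_*\le(1+4\eta_k)J_*.$$
The constraint in (8) and (19) also give $r(\Phi^{o,k})\le5\beta g_k+2/\sqrt T$.

**Step 2 (safe plan).** For $t\le t_1$, the difference $z_t-\bar z_t$ is negligible. Moreover
$$[\bar z]_t[\bar z]_t^\top\preceq2\phi_t\phi_t^\top+2|\phi_t-[\bar z]_t|^2I.$$
Summing and using (17) gives $\Sigma_0\preceq4V_1/t_1$. Thus $q_1(\bar\Phi^0)^2=\mathrm{Tr}(V_1^{-1}\Sigma_0)\le4p/t_1$.

At $\bar\Phi^0$, the left side of the constraint in (9) is therefore at most
$$48\beta^2p/t_1+8r(\bar\Phi^0)^2\le\beta^2/(128M).$$
So (9) is feasible, and $J(\Phi^s)\le2J_0$ as in Step 1. From the constraint, (19) and $V_k\succeq V_1$, we obtain $r(\Phi^s)\le\beta/\sqrt M$ and $q_k(\Phi^s)\le1/(4\sqrt M)$.

**Step 3 (mixture).** Item 1 follows from the convexity of $J$.

By (11), $\alpha_kg_k\le M^{-1/2}$, with equality if $\alpha_k<1$. Hence $M\le N_k\le T$, with $N_k=M$ if $\alpha_k<1$, and $\alpha_kg_k\le N_k^{-1/2}$. The residual is linear in the plan, so
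$$r_k\le5\beta\alpha_kg_k+\frac2{\sqrt T}+\mathbf 1_{\{\alpha_k<1\}}\frac\beta{\sqrt M}\le\frac{8\beta}{\sqrt{N_k}}.$$
Since $\sqrt M=128\beta\sqrt L$, this proves item 2.

If $\alpha_k<1$, then $q_k\ge\alpha_kg_k/2-q_k(\Phi^s)\ge1/(4\sqrt M)$. If $\alpha_k=1$ and $N_k<t_k$, then $g_k\ge(2N_k)^{-1/2}$ and $q_k\ge g_k/2$. This proves item 3.

**Step 4 (handover).** Consider the handover equal to $\bar z_t$ for $t>t_1$. For such $t$, its stack differs negligibly from $[\bar z]_t$. Its true residual differs negligibly from $\sum_{s\le t_1}E_{\theta_*}(\bar\Phi^0)_{t-s}w_s$, which is itself negligible.

By (17) and Step 2,
$$\sum_{t>t_1}|[\bar z]_t|^2_{V_1^{-1}}\le4\beta^2L/t_1\le2^{-25}.$$
By Lem. 2, the left side of the constraint in (10) is then at most $\beta^2/8$. By (17), the objective is at most $4\beta^2LJ_0$.

The computed handover thus has cost at most $5\beta^2LJ_0$. By Lem. 2, its squared true residual is at most four times the left side of the constraint, and hence at most $\beta^2$. ∎

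### B.3 Sequential stability (Proof of Lemma 4)

**Step 1 (induction on time).** For $t\le t_1$, we have $|z_t|\le2\kappa^{3/2}\tau\beta\le U^3$.

Let $t\in I_k$. Suppose the trajectory is bounded up to $t-1$ and $\|e^{k-1}\|_{W^{-1}}\le24\beta$. Lemma 3 applies to episodes $1,\dots,k$. Completed episodes last at least $L$ steps, so on $I_k$ equation (7) becomes
$$e=b+h+E^k*(w^k+e^k)+E^{k-1}*(w^{k-1}+e^{k-1}),$$
where the last term is absent if $k=1$.

Let $x=\|e^k\mathbf 1_{(t_k,t]}\|_{W^{-1}}$. By (18) and Lem. 3, each of the two convolutions with $w$ has norm at most $9\beta$. By (13), convolution with $E^k$ or $E^{k-1}$ has gain at most $1/16$. Causality then gives
$$x\le1+\beta+18\beta+(x+24\beta)/16,$$
so $x\le24\beta$.

It follows that $\widehat w$ has $W^{-1}$-norm at most $\beta\sqrt T+24\beta\le2T$ on each of $I_{k-1}$ and $(t_k,t]$. By (6), (13) and Lem. 3, $|z_t|_C\le7T\sqrt{J_0}$. Hence $|z_t|\le7T\sqrt{2n\kappa^5\tau}\le U^3$, which closes the induction.

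**Step 2 (number of episodes).** At most $\log_2T$ completed episodes have $N_k=t_k$, since each doubles the time. Consider a completed episode with $N_k<t_k$. On $I_k'$ we have $\phi=[\Phi^k]*(w^k+e^k)$. By (18), (13) and Lem. 3,
$$\|\phi\mathbf 1_{I_k'}\|_{V_k^{-1}}\ge q_k\big(\sqrt{N_k-L}-25\beta\sqrt L\big)\ge\frac{q_k\sqrt{N_k}}2\ge\frac18.$$
For $X\succeq0$, $\det(I+X)\ge1+\mathrm{Tr}\,X$. Therefore $\det V_{k+1}\ge(1+1/64)\det V_k$. Since $\log\det(V_k/\lambda)\le12p\ell$ throughout, there are at most $cp\ell$ such episodes. ∎

### B.4 Efficient solution (Proof of Proposition 1)

We use the argument of Ben-Tal & Teboulle (1996). Each objective is a strictly convex quadratic. After an affine change of variables that diagonalizes both forms, the problem reads
$$\min_v|v|^2\quad\text{s.t.}\quad\sum_i(a_iv_i^2+2a_i'v_i)+a_0\le0.$$
For given magnitudes $|v_i|$, the constraint is smallest when $a_i'v_i\le0$ for all $i$. With $s_i=v_i^2$, the problem is therefore equivalent to the convex program
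$$\min_{s\ge0}\sum_is_i\quad\text{s.t.}\quad\sum_i\big(a_is_i-2|a_i'|\sqrt{s_i}\big)+a_0\le0.$$

On $\mathcal E$, the coefficients, the change of variables and its inverse are all bounded by $U^c$. The feasible points exhibited in App. B.2 have norm at most $U^c$ and slack at least $U^{-c}$. For a larger $c$, the optimum thus lies in a box of side $U^c$ whose feasible part contains a ball of radius $U^{-c}$. The ellipsoid method returns a feasible $U^{-4}$-optimal point in time polynomial in $\ell$ and the number of variables. ∎

## C. Regret

### C.1 Variance of an optimistic plan (Proof of Lemma 5)

Let $\widetilde E$ be the residual (5) computed with all lags $\Theta_i$, $i\ge1$. Since $J(\Phi)\le2J_*\le U^c$, it differs negligibly from $E_{\theta_*}(\Phi)$. Hence $\|\widetilde E\|_{W^{-1},W}\le1/(8\sqrt L)$.

Define $\mathcal LF=F^y-\Theta*F$, and let $\mathbf I=(I,0,0,\dots)$. Responses are the square-summable solutions of $\mathcal LF=\mathbf I$. We have $\mathcal L\Phi=\mathbf I-\widetilde E$ and $\mathcal L(\Phi^**\widetilde E)=\widetilde E$. Therefore $\Phi+\Phi^**\widetilde E$ is a response.

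The responses form an affine space, and $\Phi^*$ is its point of least $\|\cdot\|_{C,W}$-norm. With $D=\Phi-\Phi^*$, the sequence $D+\Phi^**\widetilde E$ is thus orthogonal to $\Phi^*$. Writing $\Gamma_j$ for the matrices (2) of $\Phi^*$,
$$|\langle\Phi^*,D\rangle|=|\langle\Phi^*,\Phi^**\widetilde E\rangle|=\Big|\sum_j\mathrm{Tr}\big(\Gamma_jW^{-1/2}\widetilde E_jW^{1/2}\big)\Big|\le\frac{\sigma_*}{8\sqrt L}.$$
Expanding $J(\Phi^*+D)\le J_*+\epsilon$ gives $J(D)\le\epsilon+\sigma_*/(4\sqrt L)$.

Let $\bar D=\Phi-\bar\Phi^*$ be the truncation of $D$. By (14), $\sigma(\bar D)\le\sqrt L\,J(D)$. The quantity $\sigma(\Phi^*-\bar\Phi^*)$ is negligible, and hence at most $\sigma_*$. The triangle inequality for $\sqrt\sigma$ now gives
$$\sigma(\Phi)\le\Big(2\sqrt{\sigma_*}+\sqrt{\sigma(\bar D)}\Big)^2\le8\sigma_*+2\sqrt L\,J(D)\le9\sigma_*+2\sqrt L\,\epsilon.\qquad∎$$

### C.2 Regret bound (Proof of Theorem 1)

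If $t_1\ge T$, the claim follows from (16) with $\mathcal B=\{1,\dots,T\}$. Otherwise, work on $\mathcal E$. Let $\mathcal B$ consist of the initial phase, the first $L$ steps of every episode, and all episodes with $\alpha_k<1$. By Lem. 3 and 4, $|\mathcal B|\le t_1+cp\ell M\le cT_0$.

**Bounding the interior of an episode.** On $I_k'$ we have $z=\Phi^k*(w^k+e^k)$. The cost of $I_k'$ is therefore at most $X_k:=\|\Phi^k*(w^k+e^k)\|_C^2$.

The matrix $G_k$ is block Toeplitz, and its blocks are the matrices $\Gamma_j$ of $\Phi^k$. Hence
$$\mathrm{Tr}\,G_k=|I_k|J_k,\qquad\|G_k\|_F\le\sigma_k\sqrt{|I_k|},\qquad\|G_k\|_2\le LJ_k.$$
Expanding the square and using Lem. 4, then (G1) and (G2),
$$\begin{aligned}X_k&\le(\xi^k)^\top G_k\xi^k+48\beta|G_k\xi^k|+(24\beta)^2\|G_k\|_2\\&\le|I_k|J_k+c\beta\sigma_k\sqrt{|I_k|}+c\beta^2LJ_k.\end{aligned}\tag{20}$$

**Bounding the cost of $\mathcal B$.** The initial phase costs at most $4t_1J_0$.

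During the first $L$ steps of episode $k$, $z$ is a sum of terms $\Phi^i*w^i$ and $\Phi^i*e^i$ with $i\in\{k-1,k\}$, together with $\zeta$ if $k=1$. By (18), (13) and Lem. 3 and 4, each term has $C$-norm at most $c\beta\sqrt{LJ_0}$ on this window. These steps thus cost at most $cMJ_0$.

If $\alpha_k<1$, then $|I_k|\le M$ and $\sigma_k\le2\sqrt LJ_0$, so (20) gives $X_k\le cMJ_0$. Summing over at most $cp\ell$ episodes, $\mathcal B$ costs at most $cT_0J_0$.

**Bounding the regret outside $\mathcal B$.** If $\alpha_k=1$, Lem. 3 and 5 give $J_k\le(1+4\eta_k)J_*$ and $\sigma_k\le9\sigma_*+8\sqrt L\,\eta_kJ_*$. Also $\eta_k\sqrt{|I_k|}\le\beta$, because $|I_k|\le t_k$. By (20),
$$X_k-|I_k'|J_*\le4\beta J_*\frac{|I_k|}{\sqrt{t_k}}+c\beta\sigma_*\sqrt{|I_k|}+c\beta^2LJ_*.$$
Since $t_{k+1}\le2t_k$, we have $\sum_k|I_k|/\sqrt{t_k}\le3\sqrt T$. By Cauchy–Schwarz, $\sum_k\sqrt{|I_k|}\le\sqrt{cp\ell T}$. Finally, $J_*\le\sqrt n\,\sigma_*$ by (14). The sum over episodes is therefore at most $c\,p\ell\,\sigma_*\sqrt T+cT_0J_*$.

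Adding the two parts and using $J_*\le J_0$ proves (12). ∎

## D. Lower Bounds

In this section $x_t=y_t$ is the state. Write $x_t=\mu_t+w_t$, where $\mu_1=0$ and $\mu_{t+1}=Ax_t+Bu_t$. Let
$$v_t=u_t-K_*x_t,\qquad R_P=C_{uu}+B^\top P_*B,\qquad Z_t=\sum_{s\le t}|z_s|_C^2.$$
The Riccati equation gives $|z_t|_C^2+|\mu_{t+1}|_{P_*}^2=|x_t|_{P_*}^2+|v_t|_{R_P}^2$. Summing,
$$Z_t+|\mu_{t+1}|_{P_*}^2=\sum_{s\le t}\big(|w_s|_{P_*}^2+2\mu_s^\top P_*w_s+|v_s|_{R_P}^2\big).\tag{21}$$
Starred processes refer to the optimal controller driven by the same noise. The difference $\nu=x-x^*=\mu-\mu^*$ is predictable and satisfies $\nu_{t+1}=(A+BK_*)\nu_t+Bv_t$.

### D.1 Proof of Theorem 2

Here $a_1,a_2$ and the constants in $O(\cdot)$ are bounded by fixed powers of $2\kappa\tau n$.

**Step 1 (comparison with the optimal controller).** Asm. 1 and 2 give
$$\sum_{s\le t}|P_*\nu_s|_W^2\le a_1\sum_{s\le t}|v_s|_{R_P}^2,\qquad|\mu_{t+1}|_{P_*}^2\le a_2(Z_t-Z_{t-1}).$$
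Apply Ville's inequality to the exponential martingale of $-a_1^{-1}\sum_s\nu_s^\top P_*w_s$. With probability at least $1-1/T$, for all $t$,
$$\sum_{s\le t}\big(2\nu_s^\top P_*w_s+|v_s|_{R_P}^2\big)\ge-2a_1\log T.$$
Subtracting the starred version of (21) from (21), we get
$$Z_t+a_2(Z_t-Z_{t-1})\ge Z_t^*-2a_1\log T.$$

Let $T'=T-\lceil T^{1/4}\rceil$ and $Y=Z^*_{T'}-2a_1\log T$. For $t>T'$, the last inequality implies $Y-Z_t\le\frac{a_2}{1+a_2}(Y-Z_{t-1})$. Iterating gives
$$Y-Z_T\le e^{-T^{1/4}/(1+a_2)}Z^*_{T'}.$$
For $c_3$ large, Markov's inequality makes the right side at most 1 with probability at least $1-1/T$. Thus $Z_T\ge Z_{T'}^*-O(\log T)$ with probability at least $1-2/T$.

**Step 2 (fluctuations).** The variable $Z^*_{T'}$ is a Gaussian quadratic form. Its matrix $G$ is the block Toeplitz matrix of the $\Gamma_j$, minus a positive semidefinite matrix of trace $O(1)$ that accounts for the cost after time $T'$. By Asm. 2,
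$$\mathrm{Tr}\,G=T'J_*-O(1),\qquad\|G\|_F=\sigma_*\sqrt{T'}+O(1),\qquad\|G\|_2=O(1).$$
Diagonalize $G$ and apply the Berry–Esseen theorem. The distribution function of $(Z^*_{T'}-\mathrm{Tr}\,G)/(\sqrt2\|G\|_F)$ is within $c\|G\|_2/\|G\|_F$ of the standard normal one.

Recall that $\sigma_*\ge\kappa^{-2}$. For $c_3$ large, we obtain $Z^*_{T'}\ge T'J_*+1.2\,\sigma_*\sqrt T$ with probability at least $0.15$. The remaining losses are $(T-T')J_*+O(\log T)\le0.2\,\sigma_*\sqrt T$. Combining this with Step 1 proves the claim. ∎

### D.2 Proof of Theorem 3

**Step 1 (the family).** Let $\Lambda=\sqrt{T/\gamma}$ and $\varepsilon^2=1/(20\Lambda)$. Take $A=1-\gamma$, $W=1$ and $B\in\{\pm\varepsilon\}^{1\times d}$. For $c_4$ large, $|B|^2=d\varepsilon^2\le\gamma/4$.

Put $\bar a=A/(1+|B|^2)\in[1-5\gamma/4,\,1-\gamma]$, and use the cost $(1-A\bar a)x^2+|u|^2$. For every $B$, the Riccati equation gives
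$$P_*=J_*=1,\qquad K_*=-\bar aB^\top,\qquad A+BK_*=\bar a,\qquad R_P\succeq I.$$
Also $1-A\bar a\ge\gamma$ and $J_0=(1-A\bar a)/(1-A^2)\le2$.

Norms of sequences below are Euclidean over $t\le T$, and we may assume that all expected costs are finite. The recursion for $\nu$ gives $\|\nu\|\le|B|\|v\|/\gamma$ and $\nu_{T+1}^2\le|B|^2\|v\|^2/\gamma$. Hence $\mathbb E\mu_{T+1}^2\le2/\gamma+\mathbb E\|v\|^2/2$, and (21) yields
$$\mathbb E\,\mathcal R_T\ge\tfrac12\mathbb E\|v\|^2-2/\gamma.$$
Since $1/\gamma\le\Lambda/\sqrt{c_4}$, it suffices to find $B$ with $\mathbb E_B\|v\|^2>10^{-5}d\Lambda$.

**Step 2 (size of the state).** Suppose there is no such $B$. Then $\mathbb E\|\nu\|^2\le d^2/\gamma^2\le\Lambda^2/c_4$ for every $B$.

The process $x^*$ is autoregressive with coefficient $\bar a$. For $c_4$ large, $\Lambda^2/3\le\mathbb E\|x^*\|^2\le\Lambda^2$. Moreover $\|x^*\|$ is a $(1/\gamma)$-Lipschitz function of the noise. Gaussian concentration and Markov's inequality give, for every $B$,
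$$\mathbb P_B(\|x\|\ge\Lambda/3)\ge0.95,\qquad\mathbb E_B\|x\|^2\le3\Lambda^2.$$

**Step 3 (testing).** Let $\rho_i(B)=\mathbb E_B\|u^i+\bar aB_ix\|^2$, where $u^i$ is the $i$-th coordinate of the input. Then $\sum_i\rho_i(B)=\mathbb E_B\|v\|^2$. By averaging, there are an index $i$ and a pair $B,B'$, differing only in coordinate $i$, with $\rho_i(B)+\rho_i(B')\le2\cdot10^{-5}\Lambda$.

Consider the event
$$\mathcal A_B=\big\{\|x\|\ge\Lambda/3,\ \ \|u^i+\bar aB_ix\|<\bar a\varepsilon\Lambda/3\big\}.$$
By the triangle inequality, $\mathcal A_B$ and $\mathcal A_{B'}$ are disjoint. Since $(\bar a\varepsilon\Lambda/3)^2\ge\Lambda/1280$, Markov's inequality gives $\mathbb P_B(\mathcal A_B)\ge0.9$ and $\mathbb P_{B'}(\mathcal A_{B'})\ge0.9$. The two laws are thus at total variation distance at least $0.8$.

On the other hand,
$$\mathrm{KL}(\mathbb P_B\,\|\,\mathbb P_{B'})\le2\varepsilon^2\,\mathbb E_B\|u^i\|^2\le4\varepsilon^2\big(\rho_i(B)+3\varepsilon^2\Lambda^2\big)\le0.04.$$
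This contradicts Pinsker's inequality and proves the first bound. The second follows from Lem. 1 with $N=1$. ∎
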